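# What Memory Buys Under Adaptive Goals

Claude

*Autonomous unpublished manuscript*

## Abstract

When an adversary chooses the reward function of each episode from the transition law and the agent's data, the rewards carry information about the transitions. Kandemir and Çelikok (2026) show, on two-step MDPs with $S$ states, that agents that forget past rewards incur regret of order $S\sqrt K$, whereas an agent that remembers all of them can reach $S^{3/4}\sqrt K$. We determine the minimax regret on these MDPs, up to logarithmic factors, for every amount of memory in between. The agent keeps its observed transitions for free and has $B$ further bits. If the adversary can read these bits, as it can whenever they are updated deterministically, then $\mathcal O(S^2)$ bits gain only a constant factor, and each further bit per transition probability halves the regret. If the bits are private, the regret follows a power law, and $S^{3/2}$ bits are necessary and sufficient for the best rate. Explicit agents attain both laws without knowing the adversary.

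## 1 Introduction

An agent that is assigned a task can learn something from the assignment itself, because whoever chose it may know the environment. Kandemir and Çelikok (2026) measure this effect for episode-specific reward functions, which they call *goals*. Adaptively chosen goals multiply the regret of *goal-memoryless* agents, Active Inference among them, by $\sqrt S$. An agent that conditions on all past goals and knows the adversary's strategy pays only $S^{1/4}$, and no agent pays less.

They trace this gap to a missing variable: the generative model of Active Inference does not represent past goals. One might hope that a small summary of those goals would close it. Their results do not decide this, since their lower bound permits no memory of goals and their upper bound uses the whole history. We therefore ask the following.

> *How many bits about its past goals must an agent keep to lower the price of adaptive goals by a given factor?*

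The answer depends on whether the adversary can read the bits. Table 1 lists the results, the next two paragraphs explain them, and the appendices contain the proofs.

**Table 1.** Expected regret over $K$ episodes on two-step MDPs with $Y$ start states and $Y$ successors, so that $S=2Y+1$, under the conditions of Corollary 1. Tildes hide powers of $\ln K$. KÇ stands for Kandemir and Çelikok (2026).

| # | Agent | Bound | Result | Status |
|---|---|---|---|---|
| | *The two extremes* | | | |
| 1 | best goal-memoryless agent | $\widetilde\Theta(S\sqrt K)$ | KÇ, Thm. 4(b, c) | known |
| 2 | any agent | $\widetilde\Omega(S^{3/4}\sqrt K)$ | KÇ, Thm. 4(a) | known |
| | *$B$ bits that the adversary reads* | | | |
| 3 | any agent | $\widetilde\Omega(2^{-B/Y^2}S\sqrt K)$ | Thm. 1(a) | new |
| 4 | quantised agent | $\widetilde{\mathcal O}\big((2^{-B/Y^2}S+S^{3/4})\sqrt K\big)$ | Thm. 1(b) | new |
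| | *$B$ private bits* | | | |
| 5 | any agent | $\widetilde\Omega\big(S\sqrt{K/(1+B/S)}\big)$ | Thm. 2(a) | new |
| 6 | relay agent | $\widetilde{\mathcal O}\big((S/\sqrt{1+B/S}+S^{3/4})\sqrt K\big)$ | Thm. 2(b) | new |

*A readable memory must be as large as a model.* An adversary that knows the agent's state can choose the goal on which that state is most wrong. The state must then encode the whole transition kernel. Each bit per transition probability buys a factor of two, and for $K$ polynomial in $S$ the best rate takes $(\frac14+o(1))Y^2\log_2Y$ bits. The lower bound covers every agent that updates its memory deterministically.

*A private memory can be much smaller.* A random sketch of dimension $Q$ evaluates an inner product to relative accuracy $Q^{-1/2}$, and we show that no private memory does better. The difficulty is to attain this accuracy, since the agent's actions reveal information about its sketch. Our agent keeps a chain of sketched learners. Each answers only $Q$ times before it is discarded, and its answers train the next learner, which is consulted twice as often. Errors add along the chain, so adaptivity costs only logarithmic factors.

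With $S^{3/2}$ bits, an agent therefore obtains the full benefit of past goals if its memory is private, and none of it if its memory is readable.

## 2 Episodic Control With Bounded Memory

### 2.1 Goals

We use the MDPs behind Theorem 4 of Kandemir and Çelikok (2026), with arbitrary transition laws. A *two-step MDP* has start states $s_1,\dots,s_M$, absorbing successors $y_1,\dots,y_Y$, and an absorbing state $z$. At $s_i$, action $a$ draws a successor from an unknown law $P_i$, and action $b$ leads to $z$.

Before each episode, an adversary announces a start state $s_i$ and a goal $(g,v)\in[0,1]^Y\times[0,1]$. The goal pays $g$ at the successors and $v$ at $z$. An agent that plays $a$ with probability $p$ loses
$$\max\{P_ig,v\}-pP_ig-(1-p)v,$$
and the regret $\mathfrak R_K$ sums this loss over $K$ episodes. The adversary knows the laws $P_i$, the agent's rules, and all past goals, actions and transitions.

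Throughout, $Y\ge4$, $K\ge MY$ and $L:=\ln(K+1)$. The letters $c,C$ denote absolute constants, and $\|\cdot\|$ is the Euclidean or operator norm.

We use one result of Kandemir and Çelikok (2026, Thm. 4(a)). Let $Y\ge C$ be even, let $M$ divide $K$, and let $K\ge CMY^2\ln^3(YK)$. Then every agent has, on some two-step MDP and against some adversary,
$$\mathbb E\mathfrak R_K\ge c\,Y^{1/4}\sqrt{MK/\ln Y}.\tag{1}$$

### 2.2 Registers

**Definition 1 ($B$-bit agents).** The *record* $\mathcal D_i$ is the ordered list of successors observed after playing $a$ at $s_i$. A *$B$-bit agent* carries only its records and a *register* of $B$ bits from one episode to the next. Its action is a randomised function of these, the episode index, the start state and the goal. Its new register is a randomised function of the same inputs, the action and the successor. The register is *open* if the adversary sees it before each episode, and *private* otherwise.

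Computation within an episode is unrestricted. A register that is a deterministic function of the history is always open, since the adversary can compute it. The lengths of the records can also carry information, so our lower bounds involve
$$\bar B:=(B\ln2)/M+L .$$

### 2.3 From Prediction to Regret

Both of our agents form a prediction $\widehat\mu\in[0,1]$ of $P_ig$ and play $a$ with probability
$$p=\gamma/\big(\gamma+(v-\widehat\mu)_+\big).$$
This is inverse gap weighting (Abe and Long, 1999; Foster and Rakhlin, 2020). A *play* at $s_i$ is an episode in which the agent takes action $a$ there.

**Lemma 1 (Prediction suffices).** *Suppose that, at each start state, the expected sum of $(\widehat\mu-P_ig)^2$ over its plays is at most $\mathcal E$. With $\gamma=\sqrt{M\mathcal E/K}$, the regret satisfies $\mathbb E\mathfrak R_K\le3\sqrt{MK\mathcal E}$.*

The agents treat each start state separately. Until $n_0:=\lceil\sqrt Y\rceil$ plays have been made there, they predict $1$. For $n=n_0,2n_0,4n_0,\dots$, *epoch $n$* then lasts until the record has grown from length $n$ to length $2n$. Let $\widehat P_n$ be the empirical law of the first $n$ entries of the record, and put
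$$x:=g/\sqrt Y,\qquad w^*:=\sqrt Y\,(P_i-\widehat P_n),\qquad W:=\|w^*\|.$$
Then
$$P_ig=\widehat P_ng+\langle w^*,x\rangle,\qquad\|x\|\le1,\qquad\mathbb EW^2\le Y/n.\tag{2}$$

The prediction is $\widehat P_ng$ plus a *correction* that estimates $\langle w^*,x\rangle$, clipped to $[0,1]$. The zero correction needs no register and gives $\mathcal E\le CLY$. Better corrections are learned by the least-mean-squares step
$$\mathrm{LMS}_\eta(\theta,f,\ell):=\theta+\eta\,(\ell-\langle\theta,f\rangle)f .$$

## 3 Open Registers

*The quantised agent.* Let $B\ge8MY$, and set
$$N:=2^{B/(MY)-8},\qquad R:=2\sqrt{YL/n},\qquad h:=R/(N\sqrt Y).$$
The agent splits epoch $n$ into $n_0$ blocks of $n/n_0$ plays. Its correction is $\langle w,x\rangle$, where $w\in h\mathbb Z^Y$ starts the epoch at zero.

After the $r$-th play of a block, with probability $1/r$, it replaces the block's stored goal by an unbiased random rounding of the current $g$ to $\{0,1\}^Y$. At the end of each block but the first, it takes the goal $\tilde g$ stored in the *previous* block. It computes the mean $\ell$ of $\tilde g(y)-\widehat P_n\tilde g$ over the successors $y$ of the block just finished. It then projects $\mathrm{LMS}_1(w,\tilde g/\sqrt Y,\ell)$ onto the ball of radius $R$ and rounds each coordinate without bias to an adjacent multiple of $h$. The result is the new $w$. For $B<8MY$, the agent uses the zero correction.

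**Theorem 1 (An exponential law).** *Let the register be open.*

- *(a) A lower bound for every agent. Every $B$-bit agent has, on some two-step MDP and against some adversary,*
$$\mathbb E\mathfrak R_K\ge\tfrac1{240}\sqrt{M(Y-1)K}\;e^{-\bar B/(Y-1)}.$$
- *(b) The rate is attained. On every two-step MDP and against every adversary, the quantised agent uses at most $B$ bits and has*
$$\mathbb E\mathfrak R_K\le CL\sqrt{MK}\,\big(Y^{1/4}+\sqrt Y\,2^{-B/(MY)}\big).$$

Part (a) also removes a restriction from the goal-memoryless lower bound. Kandemir and Çelikok (2026, Def. 2) constrain the tie-breaking at the last step, to stop the agent from writing into its own action counts, and they treat only horizon $2$. At horizon $H$, the regret on these MDPs is multiplied by $H-1$, and all such counts fit into an open register of $\mathcal O((M+HY)L)$ bits. For $Y>L$ and $M\ge HL$, part (a) thus gives regret $\Omega((H-1)\sqrt{MYK})$ with no constraint on ties.

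## 4 Private Registers

A private register can hold a random sketch of $w$. A fixed linear sketch, however, is vulnerable to adaptive queries (Hardt and Woodruff, 2013). The generic repair costs the square root of the number of queries (Hassidim et al., 2020). Under the conditions of Eq. (1), this factor exceeds $Y$ and cancels the saving. We instead limit how often any one sketch is used.

*Learners.* Fix an integer $1\le Q\le\sqrt Y$. Let $q$ be an even integer and $D$ an integer, both of order $QL$, with constants fixed in Appendix D.2. A *learner* has three parts:

- a matrix $\Pi\in\{\pm D^{-1/2}\}^{D\times Y}$ with $2q$-wise independent uniform signs, stored as its seed;
- a vector $\theta\in\mathbb R^D$, initially zero;
- a counter, initially zero.

Its *answer* to $x$ is $\langle\theta,\Pi x\rangle$, clipped to $[-1,1]$ and rounded to a multiple of $1/K$. *Training* it on a label $\ell$ with step $\eta$ replaces $\theta$ by $\mathrm{LMS}_\eta(\theta,\Pi x,\ell)$, with each coordinate clipped to $[-K,K]$ and rounded to a grid of mesh $K^{-C}$.

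*The relay agent.* The agent starts epoch $n$ with a new learner at each level $j=0,\dots,J$, where $J:=\lfloor\log_2(n/Q)\rfloor$. Its correction is the answer of level $0$. After a play with successor $y$, it draws a *height* $\kappa\in\{0,\dots,J\}$ with $\mathbb P(\kappa\ge j)=2^{-j}$ and proceeds as follows.

1. It computes the answers of levels $0,\dots,\kappa$ to the current $x$.
2. For each $j<\kappa$, it trains level $j$ on the answer of level $j+1$, with step $\frac12$.
3. It trains level $J$ on the label $g(y)-\widehat P_ng$, with step $\eta_n:=\sqrt Y/(8n)$.
4. It increments the counters of levels $0,\dots,\kappa$, and replaces each learner whose counter reaches $Q$ by a new one with a fresh seed.

A learner occupies $\mathcal O(QL^2)$ bits, so the agent needs at most $C_0MQL^3$ bits for an absolute constant $C_0$. We take $Q:=\lfloor\min\{\sqrt Y,B/(C_0ML^3)\}\rfloor$, and use the zero correction if this is $0$.

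**Theorem 2 (A power law).** *Let the register be private.*

- *(a) A lower bound for every agent. If $Y\ge2^{15}\bar B$, every $B$-bit agent has, on some two-step MDP and against some adversary,*
$$\mathbb E\mathfrak R_K\ge\tfrac1{32000}\sqrt{MYK/\bar B}.$$
- *(b) The rate is attained. On every two-step MDP and against every adversary, the relay agent uses at most $B$ bits and has*
$$\mathbb E\mathfrak R_K\le CL^{5/2}\sqrt{MK}\,\Big(Y^{1/4}+\sqrt{Y/(1+B/M)}\Big).$$

Part (b) does not need a sketch to estimate inner products accurately. It needs only constant distortion, because training corrects the remaining error. Constant distortion fails with probability exponentially small in $D$, and so survives the $\mathcal O(QL)$ bits that a learner reveals in its lifetime.

**Corollary 1 (The price of adaptive goals at every memory size).** *Under the conditions of Eq. (1), the minimax expected regret of $B$-bit agents on two-step MDPs is, for every $B\ge0$,*
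$$\widetilde\Theta\Big(\sqrt{MK}\,\max\big\{Y^{1/4},\sqrt Y\,2^{-B/(MY)}\big\}\Big)\quad\textit{with an open register,}$$
$$\widetilde\Theta\Big(\sqrt{MK}\,\max\big\{Y^{1/4},\sqrt{Y/(1+B/M)}\big\}\Big)\quad\textit{with a private register.}$$

Neither agent uses a prior or the adversary's strategy. On two-step MDPs, they thus also answer the question of Kandemir and Çelikok (2026) whether a single agent attains the factor $S^{1/4}$.

## 5 Conclusion

The factor $\sqrt S$ that adaptive goals cost a goal-memoryless agent persists for every agent with $\mathcal O(S^2)$ bits of deterministic memory. A compact deterministic summary of past goals therefore cannot repair Active Inference. Private randomness lowers the memory needed for the best rate from order $S^2\log S$ to $\widetilde\Theta(S^{3/2})$ bits.

Our upper bounds concern two-step MDPs with one unknown row per start state, and they use the order of the records. We do not know whether the relay extends to general MDPs, where the estimate of one row affects actions at other states. We also do not know whether transition counts can replace ordered records, or what the exact logarithmic factors are.

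## 6 AI Disclosure

An AI system produced the results and the text of this paper. The proofs have not been refereed.

## Appendix A. Further Related Work

*Adaptive goals.* The closest work is Kandemir and Çelikok (2026). From it we take the MDPs, the paired-successor prior of Appendix D.1, and the passage from decision thresholds to an $\ell_1$ estimate in Appendix C.1. Wu et al. (2021) study adversarial preferences revealed before each episode in general tabular MDPs. They prove regret $\widetilde{\mathcal O}(HS\sqrt{AK})$ and state a matching lower bound, by a reduction from preference-free exploration. Neither paper quantifies memory.

*Memory and adaptivity.* Open registers correspond to the white-box model of Ajtai et al. (2022). Peng and Rubinstein (2023) give memory–regret trade-offs for expert advice, where all stored data count as memory. Here the transitions are stored for free. The entropy-contraction step of Theorem 2(a) follows the one-way bound for correlation estimation of Hadar et al. (2019).

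*Robust sketches.* Discarding exposed sketches and taking a union bound over possible outputs are standard (Dwork et al., 2015; Ben-Eliezer et al., 2020). Learning from adaptive queries goes back at least to Hardt and Rothblum (2010). The closest idea to the relay that we know is the estimator–corrector–learner framework of Gribelyuk et al. (2026), which combines several sketches to estimate moments of adaptive streams. Our target vector is seen only through noisy labels, and the bound must be tight in the accuracy. We obtain this from random subsampling and an inequality of Hassibi et al. (1996), whose leading constant is one.

## Appendix B. Proofs for Section 2

**Proof of Lemma 1.** Write $\mu:=P_ig$ and $e:=\widehat\mu-\mu$. If $\mu<v$, the loss is
$$p(v-\mu)\le p(v-\widehat\mu)_++p|e|\le\gamma+\gamma/4+pe^2/\gamma .$$
If $\mu\ge v$, the loss vanishes unless $\widehat\mu<v$. In that case it is at most
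$$\mu-v=|e|-\gamma/p+\gamma\le pe^2/(4\gamma)+\gamma .$$
An episode is a play with conditional probability $p$. Hence $\mathbb E\mathfrak R_K\le2\gamma K+M\mathcal E/\gamma$. ∎

*Tapes.* For each $i$, draw an i.i.d. sequence from $P_i$ in advance, and let the $t$-th play at $s_i$ reveal its $t$-th entry. This leaves the law of the interaction unchanged. It also defines $\widehat P_n$ and $W$ whether or not epoch $n$ is reached.

Let $\mathcal Z_k$ consist of the records and the register before episode $k$. For lists $\mathbf d=(d_1,\dots,d_M)$, let $P(\mathbf d)$ be the probability that each tape $i$ begins with $d_i$. Every record is a prefix of its tape. For every agent, every adversary and every register value $r$, we therefore have
$$\mathbb P\big(\mathcal Z_k=(\mathbf d,r)\mid P\big)\le P(\mathbf d),\qquad\sum_{\mathbf d,r}P(\mathbf d)=2^B(K+1)^M=e^{M\bar B},\tag{3}$$
where the sum runs over lists of length at most $K$.

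**Lemma 2 (One LMS step; cf. Hassibi et al., 1996).** *Let $\theta'=\mathrm{LMS}_\eta(\theta,f,\ell)$ with $\eta\|f\|^2\le1$. For any $\theta^*$, put $e:=\langle\theta-\theta^*,f\rangle$ and $\nu:=\ell-\langle\theta^*,f\rangle$. Then*
$$\|\theta'-\theta^*\|^2-\|\theta-\theta^*\|^2=2\eta(\nu-e)e+\eta^2\|f\|^2(\nu-e)^2\le\eta(\nu^2-e^2).$$

**Proof.** Expand $\theta'-\theta^*=\theta-\theta^*+\eta(\nu-e)f$, and use $2(\nu-e)e+(\nu-e)^2=\nu^2-e^2$. ∎

## Appendix C. Proofs for Section 3

### C.1 Proof of Theorem 1(a)

*The prior.* Let $d:=Y-1$ and $\varepsilon:=\sqrt{Md/K}\le1$. Draw $\vartheta_{ij}$ independently and uniformly from $[-1,1]$, for $i\le M$ and $j\le d$. Set $P_i(y_j):=(1+\varepsilon\vartheta_{ij})/(2d)$, and give the remaining mass to $y_Y$. Let $P^0$ denote the laws at $\vartheta=0$. Then
$$D_{\mathrm{KL}}(P_i\|P^0_i)\le\chi^2(P_i\|P^0_i)\le\varepsilon^2/2+\varepsilon^2/2=\varepsilon^2 .$$
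The adversary draws each start state uniformly and independently of the past.

*The goal.* Fix $k$, $\mathcal Z_k$ and the start state $s_i$, and let $p(g,v)$ be the probability of playing $a$. The adversary knows this function because the register is open. For $g\in\{0,1\}^Y$, let $\tau(g):=\sup\{v:p(g,v)\ge\frac12\}$, with $\sup\emptyset=0$. The adversary picks a $g$ that attains $\Delta:=\max_g|\tau(g)-P_ig|$.

If $\tau(g)>P_ig$, it picks $v\ge(\tau(g)+P_ig)/2$ with $p(g,v)\ge\frac12$. Otherwise it picks $v=(\tau(g)+P_ig)/2$, for which $p(g,v)<\frac12$ unless $\Delta=0$. In both cases the episode loses at least $\Delta/4$.

Let the law $\widehat Q_i$ minimise $\max_g|\widehat Q_ig-\tau(g)|$. It is a function of $\mathcal Z_k$, and
$$\|\widehat Q_i-P_i\|_1=2\max_g(\widehat Q_i-P_i)g\le4\Delta .$$
Define $\widehat\vartheta_{ij}$ by $\widehat Q_i(y_j)=(1+\varepsilon\widehat\vartheta_{ij})/(2d)$. The expected loss of episode $k$ is then at least
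$$\frac{\varepsilon}{32}\cdot\frac1{Md}\sum_{i,j}\mathbb E|\widehat\vartheta_{ij}-\vartheta_{ij}|.\tag{4}$$

*The information in the agent's state.* By Eq. (3), $e^{-M\bar B}P^0(\mathbf d)$ is a probability distribution on pairs $(\mathbf d,r)$. Comparing the conditional law of $\mathcal Z_k$ with it gives
$$I(\vartheta;\mathcal Z_k)\le M\bar B+\mathbb E\ln\frac{P(\mathcal D)}{P^0(\mathcal D)}\le M\bar B+K\varepsilon^2=M\bar B+Md .$$
The second step is Wald's identity, as there are at most $K$ plays. The coordinates of $\vartheta$ are independent, so the quantities $I_{ij}:=I(\vartheta_{ij};\mathcal Z_k)$ have average at most $1+\bar B/d$.

*Conclusion.* A real random variable with mean absolute value $u$ has differential entropy at most $\ln(2eu)$. The conditional entropy of $\vartheta_{ij}$ given $\mathcal Z_k$ is $\ln2-I_{ij}$. Hence $\mathbb E|\widehat\vartheta_{ij}-\vartheta_{ij}|\ge e^{-1-I_{ij}}$. By Jensen's inequality, Eq. (4) is at least $\varepsilon e^{-2-\bar B/d}/32$. Summing over $k$ and using $32e^2<240$ proves the bound on average over the prior, and hence on some MDP. ∎

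### C.2 Proof of Theorem 1(b)

For $B<8MY$, the claim follows from Eq. (2) and Lemma 1. We therefore let $B\ge8MY$, so that $N\ge1$.

*Memory.* Every stored $w$ has $\|w\|\le R+h\sqrt Y$. The integer vector $w/h$ thus has $\ell_1$ norm at most $Y(N+1)$. There are at most $(2e(N+2))^Y\le(17N)^Y$ such vectors. With the two stored goals, a start state needs at most $Y(\log_2N+8)=B/M$ bits. The position within the epoch is read from the length of the record.

*Preliminaries.* Fix a start state and an epoch $n$. The quantity $\|P_i-\widehat P_n\|$ has mean at most $n^{-1/2}$, and one sample changes it by at most $\sqrt2/n$. McDiarmid's inequality gives $\mathbb P(W>R)\le e^{-L}$. This event adds at most $1$ to the expected squared error, so we condition on a history before the epoch with $W\le R$. If the interaction ends within the epoch, we complete the epoch by virtual plays with $g=0$.

Let $n_1:=n/n_0$. Let $w_j$ be the vector used in block $j$, so that $w_1=w_2=0$, and let $w_{n_0+1}$ be the vector computed after the last block. Let $\tilde x_j$ be the final stored goal of block $j$, divided by $\sqrt Y$. Define
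$$u_j:=\langle w_j-w^*,\tilde x_j\rangle,\qquad\alpha_j:=\langle w_{j+1}-w^*,\tilde x_j\rangle .$$

*The stored goal represents its block.* Play $r$ of a block supplies $\tilde x_j$ exactly when its replacement coin fires and the later coins of the block do not. This event has probability $1/n_1$. It is independent of $w_j$, of the goal of play $r$, and of the rounding of that goal. The rounding is unbiased, so Jensen's inequality bounds the expected total squared error of block $j$ by $n_1\mathbb Eu_j^2$.

*The potential.* For $j<n_0$, the label of $\tilde x_j$ averages $n_1$ tape entries that are read after $\tilde x_j$ is fixed. Its error $\nu_j$ therefore has $\mathbb E\nu_j^2\le1/n_1$. Projection does not increase the distance to $w^*$, and unbiased rounding adds at most $Yh^2$ to its expected square. By Lemma 2,
$$\mathbb E\|w_{j+2}-w^*\|^2\le\mathbb E\|w_{j+1}-w^*\|^2-\mathbb E\alpha_j^2+1/n_1+Yh^2 .$$
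We sum over $j<n_0$ and use $\alpha_{n_0}^2\le\|w_{n_0+1}-w^*\|^2$ to obtain
$$\sum_{j\le n_0}\mathbb E\alpha_j^2\le G:=R^2+n_0(1/n_1+Yh^2).$$

*The delay.* We have $u_1=\alpha_1$. Since $w_j$ lies within $h\sqrt Y$ of the ball, for $j\ge2$,
$$|u_j-\alpha_j|\le\|w_{j+1}-w_j\|\le|\alpha_{j-1}|+|\nu_{j-1}|+2h\sqrt Y .$$
Hence $\sum_j\mathbb Eu_j^2\le CG$. The epoch contributes at most
$$Cn_1G=C\big(n_1R^2+n_0+nR^2/N^2\big)\le CL\big(\sqrt Y+Y/N^2\big).$$
There are at most $CL$ epochs, and the first $n_0$ plays contribute at most $n_0$. Lemma 1 completes the proof. ∎

## Appendix D. Proofs for Section 4

### D.1 Proof of Theorem 2(a)

*The prior.* Let $m:=\lfloor Y/2\rfloor$, $\varepsilon:=\frac1{100}\sqrt{Mm/K}$ and $\rho:=(32\bar B)^{-1/2}$. The hypothesis gives $\rho^2m\ge256$. Draw independent uniform signs $\sigma_{ij}$, and set
$$P_i(y_{2j-1}):=\frac{1+\varepsilon\sigma_{ij}}{2m},\qquad P_i(y_{2j}):=\frac{1-\varepsilon\sigma_{ij}}{2m}.$$
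Fix an episode $k$. Let $n_{ij}$ and $\delta_{ij}$ be the sum and the difference of the counts of $y_{2j-1}$ and $y_{2j}$ in $\mathcal D_i$. Put $\Lambda_{ij}:=\delta_{ij}\ln\frac{1+\varepsilon}{1-\varepsilon}$. Given tape prefixes of fixed lengths, the signs are independent with log-odds $\Lambda_{ij}$.

*A direction that the records do not predict.* The adversary draws signs $u_{ij}$, independently given $\sigma$ and the records. It sets $u_{ij}=\sigma_{ij}$ with probability $\min\{1,(1+e^{-\sigma_{ij}\Lambda_{ij}})/2\}$, and $u_{ij}=-\sigma_{ij}$ otherwise.

If $\sigma_{ij}$ has log-odds $\Lambda_{ij}$, this rule outputs the likelier sign with probability exactly $\frac12$. Given prefixes of fixed lengths, $u$ is therefore uniform. Moreover,
$$\mathbb E[u_{ij}\sigma_{ij}\mid\sigma,\mathcal D]=\min\{1,e^{-\sigma_{ij}\Lambda_{ij}}\}\ge1-|\Lambda_{ij}|.\tag{5}$$

*The goal.* The adversary draws a uniform start state $s_i$ and a uniform sign $\zeta$. Independently for each $j$, it sets $\chi_j:=\zeta u_{ij}$ with probability $\rho$, and draws a uniform sign $\chi_j$ otherwise. The goal is $g(y_{2j-1})=(1+\chi_j)/2$, $g(y_{2j})=(1-\chi_j)/2$ and $v=\frac12$, with $g(y_Y)=0$ for odd $Y$. Then
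$$P_ig-v=\frac\varepsilon{2m}\sum_j\chi_j\sigma_{ij}.$$

*The sign $\zeta$ decides the better action.* Given $\sigma$, the process $\delta_{ij}-\varepsilon\sigma_{ij}n_{ij}$ is a martingale over the episodes, with second moment at most $\mathbb E[n_{ij}\mid\sigma]$. The average of $n_{ij}$ over $(i,j)$ is at most $\bar n:=K/(Mm)$. The average of $\mathbb E|\Lambda_{ij}|$ is thus at most
$$3\varepsilon(\sqrt{\bar n}+\varepsilon\bar n)\le\tfrac1{32}.$$
By Markov's inequality, the chosen start state has $\sum_j|\Lambda_{ij}|\le m/2$ with probability at least $\frac{15}{16}$. On this event, Eq. (5) shows that $\zeta\sum_j\chi_j\sigma_{ij}$ has conditional mean at least $\rho m/2$. Its conditional variance is at most $m$, so it falls below $\rho m/4$ with probability at most $16/(\rho^2m)\le\frac1{16}$. Hence
$$\mathbb P\big(\zeta(P_ig-v)\ge\varepsilon\rho/8\big)\ge\tfrac78 .\tag{6}$$

*The agent cannot guess $\zeta$.* Let $\bar P(\mathbf d)$ be the prior mean of $P(\mathbf d)$. Multiply the inequality in Eq. (3) by the probability of $u$ given $(\sigma,\mathbf d)$, and average over $\sigma$. The uniformity shown above gives
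$$\mathbb P\big(u,\ \mathcal Z_k=(\mathbf d,r)\big)\le2^{-Mm}\bar P(\mathbf d).$$
Write $\mathcal U$ for the uniform law. Jensen's inequality and the identity in Eq. (3) yield
$$\mathbb E\,D_{\mathrm{KL}}\big(\mathrm{Law}(u\mid\mathcal Z_k)\,\|\,\mathcal U\big)\le\mathbb E\ln\frac{\bar P(\mathcal D)}{\mathbb P(\mathcal Z_k)}\le M\bar B .$$
Divergence from a product measure is superadditive. The row of $u$ at the random start state therefore has expected divergence at most $\bar B$.

Keeping each coordinate of a random sign vector with probability $\rho$, and resampling it otherwise, multiplies its divergence from $\mathcal U$ by at most $\rho^2$ (Ahlswede and Gács, 1976). By Pinsker's and Jensen's inequalities, the law of $\chi$ given $(\mathcal Z_k,i,\zeta)$ is within expected total variation $\sqrt{\rho^2\bar B/2}=\frac18$ of $\mathcal U$.

If $\chi$ were exactly uniform, the action would be independent of $\zeta$. Thus, with probability at least $\frac38$, the agent plays $b$ with $\zeta=1$ or plays $a$ with $\zeta=-1$. By Eq. (6), each episode loses at least $\frac14\cdot\varepsilon\rho/8$ in expectation. Summing over $k$ and using $m\ge Y/3$ gives the bound on average over the prior. ∎

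### D.2 Sketches That Answer Few Times

The first lemma is a form of approximate matrix multiplication (Cohen et al., 2016).

**Lemma 3 (Constant distortion).** *Let $Z$ be a fixed matrix with $Y$ rows, $\|Z\|\le1$ and $\|Z\|_F^2\le Q$. If $D\ge C(Q+q)$, then $\Gamma:=Z^\top(\Pi^\top\Pi-I)Z$ satisfies $\mathbb P(\|\Gamma\|>\frac12)\le Ye^{-q}$.*

**Proof.** Koltchinskii and Lounici (2017, Thm. 9) consider $D$ i.i.d. centred vectors that are sub-Gaussian relative to their covariance $\Sigma$. For $t\ge1$, the empirical covariance is within $C\|\Sigma\|(\sqrt{r}+r)$ of $\Sigma$ with probability at least $1-e^{-t}$, where $r=(\mathrm{tr}\,\Sigma/\|\Sigma\|+t)/D$.

For fully independent signs, this applies to the rows of $\sqrt D\,\Pi Z$, with $\Sigma=Z^\top Z$. Integrating the tail gives
$$(\mathbb E\|\Gamma\|^q)^{1/q}\le C\big(\sqrt{(Q+q)/D}+(Q+q)/D\big)\le1/(2e).$$
Since $\Gamma$ has rank at most $Y$, we get $\mathbb E\,\mathrm{tr}\,\Gamma^q\le Y(2e)^{-q}$. The trace is a polynomial of degree $2q$ in the signs, so this bound also holds under $2q$-wise independence. As $q$ is even, $\|\Gamma\|^q\le\mathrm{tr}\,\Gamma^q$, and Markov's inequality concludes. ∎

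**Lemma 4 (Every learner has a good comparator).** *For suitable $q$ and $D$ of order $QL$, the following holds for all learners with probability at least $1-K^{-4}$. Let $x_1,\dots,x_N$ be the inputs on which the learner is trained. Then $\|\Pi x_t\|^2\le2$ for all $t$. Moreover, some $\theta^*$ with $\|\theta^*\|^2\le2W^2$ has errors $\alpha_t:=\langle\theta^*,\Pi x_t\rangle-\langle w^*,x_t\rangle$ that satisfy*

- *(i) $\alpha_t=0$ for all $t$, if the level is below $J$;*
- *(ii) $\sum_t\alpha_t^2\le2NW^2/Q$, if the level is $J$.*

**Proof.** *Few possible input sequences.* Draw all randomness in advance, with one seed for each start state, epoch, level and replacement index. Fix one learner, and condition on everything but its seed.

The register is private, so the learner affects the rest of the interaction only through its outputs. At a level $j\ge1$, these are at most $Q$ answers, each with $2K+1$ possible values. At level $0$, they are the actions at its start state during its lifetime. At most $Q$ of these actions equal $a$, so the episode indices of those plays determine them all.

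Given the outputs, the interaction can be simulated to the end of the learner's life without its seed. Its training sequence is therefore one of at most $(2K+1)^Q$ sequences that do not depend on the seed.

*A union bound.* For each such sequence, apply Lemma 3 to every $Z=x_t$ and to one further matrix. Below level $J$, we have $N\le Q$, and this matrix $Z$ is an orthonormal basis of the span of the $x_t$. At level $J$, let $X$ have rows $x_t^\top$, let $\lambda:=N/Q$, and take
$$Z:=X^\top(XX^\top+\lambda I)^{-1/2},$$
for which $\|Z\|\le1$ and $\|Z\|_F^2\le N/\lambda=Q$.

There are at most $K^C$ seeds. The total failure probability is at most $K^C(2K+1)^Q(K+1)Ye^{-q}$, which is below $K^{-4}$ for $q\ge CQL$. Outside this event, $\|\Pi x_t\|^2\le\frac32$.

*Part (i).* We have $\Sigma':=Z^\top\Pi^\top\Pi Z\succeq\frac12I$. The vector $\theta^*:=\Pi Z\Sigma'^{-1}Z^\top w^*$ satisfies $Z^\top\Pi^\top\theta^*=Z^\top w^*$, so every $\alpha_t$ vanishes. Also $\|\theta^*\|^2=w^{*\top}Z\Sigma'^{-1}Z^\top w^*\le2W^2$.

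*Part (ii).* Here $\|\Gamma\|\le\frac12$ gives $X\Pi^\top\Pi X^\top+\lambda I\succeq\frac12(XX^\top+\lambda I)$. The formula for the optimal ridge objective then yields
$$\min_\theta\big\{\|X\Pi^\top\theta-Xw^*\|^2+\lambda\|\theta\|^2\big\}=\lambda\,w^{*\top}X^\top(X\Pi^\top\Pi X^\top+\lambda I)^{-1}Xw^*\le2\lambda W^2 .$$
The minimiser satisfies both bounds. ∎

### D.3 Proofs of Theorem 2(b) and Corollary 1

**Proof of Theorem 2(b).** If $Q=0$, then $B/M<C_0L^3$, and the zero correction gives the claim. Let $Q\ge1$, and fix a start state and an epoch $n$.

At play $t$, let $\mu_t:=\langle w^*,x_t\rangle\in[-1,1]$. Let $e_{j,t}$ be the answer of level $j$ before training, minus $\mu_t$. This is defined whether or not the agent computes that answer. Put $E_j:=\mathbb E\sum_te_{j,t}^2$, summed over all plays of the epoch. The epoch contributes at most $E_0$ to $\mathcal E$.

*Counting learners.* Let $\mathcal N_j$ be the number of learners used at level $j$. It is at most $1+|\{t:\kappa_t\ge j\}|/Q$, where we count the heights of all $n$ potential plays. These heights are independent of the tape, and $2^j\le n/Q$. Hence
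$$\mathbb E[\mathcal N_j\mid W]\le2n2^{-j}/Q,\qquad\text{and in particular}\quad\mathbb E[\mathcal N_J\mid W]\le4 .\tag{7}$$

*Rounding.* The comparators of Lemma 4 lie in the box $[-K,K]^D$, since $2W^2\le4Y\le K^2$. Clipping $\theta$ therefore does not increase its distance to them. We choose the mesh $K^{-C}$ so that rounding changes any distance or squared distance within the box by at most $K^{-3}$. If $r_t:=\langle\theta,\Pi x_t\rangle-\mu_t$ is the unrounded error of level $j$, then $e_{j,t}^2\le r_t^2+3/K$.

*One link of the relay.* Let $j<J$. Level $j$ is trained exactly at the plays with $\kappa_t>j$. On the event of Lemma 4, apply Lemma 2 with $\eta=\frac12$ and the comparator of part (i), so that $e=r_t$ and $\nu=e_{j+1,t}$. Telescoping over the life of each learner gives
$$\sum_{t:\kappa_t>j}e_{j,t}^2\le\sum_{t:\kappa_t>j}\big(e_{j+1,t}^2+4/K\big)+4W^2\mathcal N_j .$$
The height $\kappa_t$ is drawn after $e_{j,t}$ and $e_{j+1,t}$ are determined, and it exceeds $j$ with probability $2^{-j-1}$. We multiply by $2^{j+1}$, take expectations, and use Eqs. (2) and (7):
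$$E_j\le E_{j+1}+16Y/Q+C.\tag{8}$$
The constant absorbs the failure event, on which the multiplied left-hand side is at most $4K^2$.

*The top level.* Fix a learner at level $J$, and write $\eta:=\eta_n\le\frac18$. Its label is $\mu_t+\xi_t$, where $\xi_t$ is conditionally centred and lies in an interval of length one. For every predictable sequence $\psi_t$, Hoeffding's lemma and Ville's inequality give, with probability at least $1-\delta$ and for all partial sums,
$$2\sum_t\xi_t\psi_t\le\tfrac12\sum_t\psi_t^2+\ln(1/\delta).\tag{9}$$
We apply this to $\psi_t=r_t$, and to $\psi_t=\mu_t-\langle\theta',\Pi x_t\rangle$ for each of the at most $K^{CD}$ grid points $\theta'$. With $\ln(1/\delta)=CDL$, all these bounds hold for all top-level learners with probability at least $1-K^{-4}$.

Take the comparator of Lemma 4(ii), rounded to the grid. The identity in Lemma 2 shows that a step changes $\|\theta-\theta^*\|^2$ by
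$$2\eta(\xi_t-r_t)(r_t-\alpha_t)+\eta^2\|\Pi x_t\|^2(\xi_t-r_t)^2\le\eta\big(-r_t^2+2\alpha_t^2+2\xi_tr_t-2\xi_t\alpha_t+4\eta\big).$$
Here we used $2r_t\alpha_t\le r_t^2/2+2\alpha_t^2$ and $2\eta(\xi_t-r_t)^2\le4\eta+r_t^2/2$. Telescoping and applying Eq. (9) twice gives
$$\sum_tr_t^2\le C\big(W^2/\eta+\eta N+NW^2/Q+DL\big).$$
The rounding errors contribute only a constant, as $\eta\ge1/(8K)$. The lengths $N$ of the top-level learners sum to at most $n$. By Eqs. (2) and (7),
$$E_J\le C\big(\sqrt Y+Y/Q+QL^2\big).$$

*Summing.* Eq. (8), $J\le CL$ and $Q\le\sqrt Y$ give $E_0\le C(L^2\sqrt Y+LY/Q)$. We sum over the at most $CL$ epochs, add the first $n_0$ plays, and insert the value of $Q$:
$$\mathcal E\le CL^5\Big(\sqrt Y+\frac{Y}{1+B/M}\Big).$$
Lemma 1 completes the proof. ∎

**Proof of Corollary 1.** The upper bounds are Theorems 1(b) and 2(b), and Eq. (1) gives the term $Y^{1/4}$ of both lower bounds.

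For an open register, that term suffices up to logarithmic factors if $Y-1<L$ or $B/(MY)\ge\frac14\log_2Y$. Otherwise $e^{-\bar B/(Y-1)}\ge c\,2^{-B/(MY)}$, and Theorem 1(a) applies.

For a private register, note that $\bar B\le L(1+B/M)$. If $Y\ge2^{15}\bar B$, Theorem 2(a) applies. Otherwise $Y/(1+B/M)\le2^{15}L$, and Eq. (1) again suffices. ∎
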